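\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\CA{{\mathcal A}}
\newcommand\eps{\varepsilon}
\newcommand\Vol{{\operatorname{Vol}}}
\newcommand\supp{{\operatorname{supp}}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{proposition}[subsection]{Proposition}
\newtheorem{claim}[subsection]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{example}[subsection]{Example}
\newtheorem{remark}[subsection]{Remark}

\begin{document}

\title{An asymptotically exact inverse theorem for the discrepancy of random walks in finite Abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

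\begin{abstract}
Let $\rho$ be the maximum discrepancy from the uniform measure of a sum of independent random elements of a finite Abelian group. We show that if $m$ is large and $\rho\ge m\exp(-m^{1/7})$, then all steps, apart from at most $m$ on average, can be replaced by a discrete Gaussian of low rank at the cost of an error $o(\rho)$ at every point. No symmetry or laziness is assumed, and $\rho$ may be far below the uniform density. For $\rho\ge m^{-O(1)}$ the error has the best possible order for this approximation. In the same polynomial range we strengthen the inverse Littlewood--Offord theorem of Koenig, Nguyen and Pan so that it remains non-trivial below the uniform density.
\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a finite Abelian group, and let $X_1,\dots,X_n$ be independent random elements of $G$. Write $\mu$ for the law of $S=X_1+\dots+X_n$ and $u$ for the uniform law on $G$. The \emph{discrepancy} of the walk is
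\begin{equation}\label{eqn:rho}
\rho:=\|\mu-u\|_\infty=\max_{a\in G}\Big|\P(S=a)-\frac1{|G|}\Big|.
\end{equation}
The basic example is $X_i=x_ia_i$, where $A=\{a_1,\dots,a_n\}$ is a multiset in $G$ and the $x_i$ are independent lazy Bernoulli variables of parameter $\alpha$, that is, $\P(x_i=0)=1-\alpha$ and $\P(x_i=1)=\P(x_i=-1)=\alpha/2$. In this case we write $\rho=\rho_\alpha(A)$.

For real $a_i$, upper bounds on the largest atom of such a sum go back to Littlewood and Offord \cite{LO} and Erd\H{o}s \cite{E}, and Hal\'asz \cite{H} developed a Fourier approach to them. Tao and Vu \cite{TVinverse} showed that an atom of polynomial size forces most of the $a_i$ into a generalized arithmetic progression, and Nguyen and Vu \cite{NgV} found the optimal order of its size. Related inequalities had been proved earlier by Arak; see \cite{GZ}. In the presence of torsion one has to allow subgroups as well.

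\begin{definition}
A \emph{symmetric coset-progression of rank $r\ge0$} is a set $H+P$, where $H$ is a subgroup of $G$ and $P=\{k_1g_1+\dots+k_rg_r: k_j\in\Z,\ |k_j|\le N_j\}$. It is \emph{proper} if the sums defining $P$ are distinct modulo $H$.
\end{definition}

The following is the first main result of Koenig, Nguyen and Pan \cite{KNP}.\footnote{In (i), the condition on $n'$ is printed in \cite{KNP} as $\alpha n'\ge n^\eps$. The two conditions agree for $\alpha\le1/2$, and we state the one that the proof uses.}

\begin{theorem}[\cite{KNP}]\label{thm:KNP}
Fix $C>0$ and $0<\eps<1/2$. Let $n$ be large, $n'\le n$, and $\rho=\rho_\alpha(A)\ge n^{-C}$. Put $\beta=\min\{\alpha,1-\alpha\}$.
\begin{enumerate}[(i)]
\item If $\beta n'\ge n^\eps$, then all but $n'$ of the $a_i$ lie in a proper symmetric coset-progression of rank $r=O_{C,\eps}(1)$ and size at most $\max\{1,O_{C,\eps}(\rho^{-1}(\beta n')^{-r/2})\}$.
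\item If $\alpha\ge1/2$ and $\alpha n'\ge n^\eps$, the same is true of the elements $2a_i$, with $n'$ in place of $\beta n'$.
\end{enumerate}
\end{theorem}

This theorem leaves two things open. First, it gives no information when $\rho\le1/|G|$, because $H=G$ and $r=0$ then satisfy the conclusion. This is the range in which the walk converges to the uniform measure. Second, for any value of $\rho$, the conclusion is only a necessary condition: neither $\rho$ nor the function $\mu-u$ can be recovered from the progression.

We address both points, for arbitrary independent steps. Theorem \ref{thm:main} produces a structure that determines $\mu-u$ up to an error $o(\rho)$. Theorem \ref{thm:prog} contains Theorem \ref{thm:KNP} and gives a non-trivial progression on both sides of the level $1/|G|$.

{\bf Notations.} We write $X\ll Y$ or $X=O(Y)$ if $|X|$ is at most an absolute constant times $Y$; subscripts indicate dependence on parameters, and $X\asymp Y$ means $X\ll Y\ll X$. For $x\in\R/\Z$, let $\langle x\rangle$ be its representative in $(-1/2,1/2]$, and put $\|x\|=|\langle x\rangle|$ and $e(x)=\exp(2\pi\sqrt{-1}x)$. Characters $\chi\in\widehat G$ are homomorphisms to $\R/\Z$, and $\widehat f(\chi)=\sum_af(a)e(\chi(a))$. Annihilators are denoted by $\perp$, and $\|f\|_p$ is taken with counting measure. For a symmetric matrix $\Sigma$ we write $\Sigma[x]=x\cdot\Sigma x$. A primed random variable is an independent copy.

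\subsection{An asymptotically exact inverse theorem}

We need coordinates in which most steps are short lattice vectors.

\begin{definition}\label{def:chart}
A \emph{chart} for $X_1,\dots,X_n$ consists of a subgroup $H\le G$, a homomorphism $\phi:\Z^r\to G/H$, a symmetric convex body $\Omega\subset\R^r$, and sets $B_i\subset\supp X_i$, such that:
\begin{itemize}
\item $\phi$ is injective on $2\Omega\cap\Z^r$;
\item for each $i$, either $B_i=\emptyset$ or $\P(X_i\in B_i)>3/4$;
\item for each $a\in\bigcup_i(B_i-B_i)$ there is $v(a)\in\Omega\cap\Z^r$ with $\phi(v(a))=a+H$, and these vectors generate $\Z^r$.
\end{itemize}
Its \emph{rank} is $r$, its \emph{size} is $|H|\,|\Omega\cap\Z^r|$, and its \emph{defect} is $\sum_i\P(X_i\notin B_i)$.
\end{definition}

By injectivity, $v(a)$ is unique and $v(a-b)+v(b-c)=v(a-c)$ for $a,b,c\in B_i$. For each non-empty $B_i$, fix $c_i\in B_i$, let $Y_i$ have the law of $X_i$ conditioned on $B_i$, and put
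$$V_i=v(Y_i-c_i),\qquad b_i=\E V_i,\qquad \Sigma_i=\operatorname{Cov}(V_i).$$
The \emph{discrete Gaussian} with parameters $(b,\Sigma)$ gives $x\in\Z^r$ probability proportional to $\exp(-\frac12\Sigma^{-1}[x-b])$. If $r=0$ or $\Sigma$ is singular, we take it to be the point mass at $0$.

\begin{definition}\label{def:model}
Given a chart, sample $X_1,\dots,X_n$ and let $J=\{i:X_i\in B_i\}$. Next sample a discrete Gaussian $W$ with parameters $b_J=\sum_{i\in J}b_i$ and $\Sigma_J=\sum_{i\in J}\Sigma_i$, and then a uniform element $Z$ of the coset $\phi(W)$. The \emph{Gaussian model} of the chart is the law $\gamma$ of
$$\sum_{i\notin J}X_i+\sum_{i\in J}c_i+Z.$$
\end{definition}

Thus the steps that fall outside the chart are kept, and the defect is their expected number. All other steps are replaced by one Gaussian, whose parameters are their total mean and covariance.

\begin{theorem}[Gaussian approximation relative to the discrepancy, main result I]\label{thm:main}
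There is an absolute constant $K$ with the following property. Let $X_1,\dots,X_n$ be independent random elements of a finite Abelian group $G$, with discrepancy $\rho>0$. Suppose that
$$m\ge K\qquad\text{and}\qquad\log(m/\rho)\le d\le m^{1/7},$$
and put $L=d^2/\log m$. Then there is a chart with $H\ne G$, defect at most $m$, rank $r\le Kd/\log m$ and size at most
\begin{equation}\label{eqn:size}
8\min\{|G|,\rho^{-1}\}\big(KL/\sqrt m\big)^r,
\end{equation}
whose Gaussian model $\gamma$ satisfies
\begin{equation}\label{eqn:main}
\|\mu-\gamma\|_\infty\le\eta\,\rho,\qquad\text{where }\ \eta=KL^{3/2}/\sqrt m.
\end{equation}
If every $X_i$ has the same law as $-X_i$, one can take $B_i=-B_i$ for all $i$ and $\eta=KL^2/m$. In either case, if also $d\ge\log|G|$, then $\|\mu-\gamma\|_p\le\eta\|\mu-u\|_p$ for all $1\le p\le\infty$.
\end{theorem}

We always have $\eta\ll m^{-1/14}$, so that
$$\rho=(1+o(1))\|\gamma-u\|_\infty\qquad\text{as }m\to\infty,$$
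uniformly in $n$, $G$ and the step distributions. When $d\ge\log|G|$, the same holds for the total variation distance from $u$.

If $\rho\ge m^{-C}$, we may take $d=(C+1)\log m$. The rank is then bounded and $L=O_C(\log m)$. In this range both error terms are optimal, including the logarithms. We do not claim optimality for smaller $\rho$.

\begin{proposition}\label{prop:sharp}
For every large integer $m$ there is a walk with $\rho\ge m^{-O(1)}$ such that every chart with $H\neq G$ and defect at most $m$ has $\|\mu-\gamma\|_\infty\gg(\log m)^{3/2}m^{-1/2}\rho$. There is also a walk with symmetric steps for which the same holds with the lower bound $(\log m)^2m^{-1}\rho$.
\end{proposition}

Theorem \ref{thm:main} applies to lazy Bernoulli sums for every $\alpha$. For the following values of $\alpha$, the set of retained steps is deterministic.

\begin{corollary}\label{cor:LO}
Fix $C,\eps>0$ and let $n$ be large. Suppose that $0<\alpha\le3/4$ or $\alpha=1$, that $\rho_\alpha(A)\ge n^{-C}$, and that $n^\eps/\alpha\le n'\le n$. Then there are a set $E$ of at most $n'$ indices, an element $c\in G$, a subgroup $H\ne G$, a homomorphism $\phi:\Z^r\to G/H$ with $r=O_{C,\eps}(1)$, and a discrete Gaussian $W$ on $\Z^r$, such that
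$$\max_{a\in G}\Big|\P\Big(\sum_{i=1}^nx_ia_i=a\Big)-\P\Big(c+Z+\sum_{i\in E}x_ia_i=a\Big)\Big|\ll_{C,\eps}\frac{\log^2n}{\alpha n'}\,\rho_\alpha(A).$$
Here $Z$ is a uniform element of $\phi(W)$, independent of the $x_i$.
\end{corollary}

An inverse theorem with relative error $o(1)$ can give forward bounds with the right constant. In \cite{KNP}, an $O(n^{-1/2})$ bound on the atoms is deduced when the steps do not concentrate in a small subgroup; for reduced residues see Vaughan and Wooley \cite{VW} and Griggs \cite{Gr}. If the steps avoid all proper subgroups, we obtain a sharp bound on the discrepancy.

\begin{corollary}\label{cor:cycle}
Let $X_i=y_ia_i$ with $y_i$ independent and uniform on $\{0,1\}$. Suppose that every proper subgroup of $G$ misses at least $N$ of the $a_i$, and that $|G|\ge N^{0.46}$. Then, as $N\to\infty$,
$$\rho\le\frac{1+o(1)}{|G|}\sum_{k\in\Z\setminus\{0\}}\exp\Big(-\frac{\pi^2Nk^2}{2|G|^2}\Big).$$
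For even $N$, this is asymptotically attained in every cyclic group of order at least $N^{0.46}$.
\end{corollary}

When $|G|/\sqrt N\to\infty$, the right side is asymptotic to $\sqrt{2/(\pi N)}$, as in Erd\H{o}s's inequality.

\subsection{Coset-progressions below the uniform density}

The bound \eqref{eqn:size} loses logarithmic factors against Theorem \ref{thm:KNP}. If one asks only for a progression containing most of the steps, this loss can be avoided.

\begin{theorem}[Inverse theorem on both sides of $1/|G|$, main result II]\label{thm:prog}
Let $C>0$ and let $m$ be large in terms of $C$. Let $X_1,\dots,X_n$ be independent random elements of a finite Abelian group $G$, with $\rho\ge m^{-C}$. Then there is a proper symmetric coset-progression $H+P\ne G$ of rank $r=O_C(1)$ such that
$$\sum_{i=1}^n\P(X_i-X_i'\notin H+P)\le m$$
and
\begin{equation}\label{eqn:prog}
|H+P|\ll_C\min\{|G|,\rho^{-1}\}\Big(\frac{\Lambda}{m}\Big)^{r/2},\qquad\text{where }\ \Lambda=\log\Big(2+\frac1{\rho|G|}\Big).
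\end{equation}
\end{theorem}

The right side of \eqref{eqn:prog} is always $O_C(\rho^{-1}m^{-r/2})$. For lazy Bernoulli steps, $X_i-X_i'$ lies in $\{\pm a_i\}$ with probability at least $\beta$, and in $\{\pm2a_i\}$ with probability at least $\alpha^2/2$. So the choices $m=\beta n'$ and $m=n'/8$ give the two parts of Theorem \ref{thm:KNP}. Below the uniform density, the factor $\rho^{-1}$ in that theorem improves to $|G|\Lambda^{r/2}$. Example \ref{ex:log} shows that $\Lambda$ cannot be omitted. With identically distributed steps, both of our theorems apply to non-symmetric classical random walks, an extension suggested in \cite{KNP}.

Two remarks place these results in the literature.

\begin{remark}
Tao \cite{Tao} proved inverse and direct theorems, up to constant factors, for the $\ell^2$ norm of convolution powers of a symmetric measure, and raised the possibility of a more precise central limit theorem. Daskalakis et al.\ \cite{DDOST} and De, Long and Servedio \cite{DLS} approximate sums of integer variables, with supports in a small set, by a Gaussian part plus a simpler remainder; their error is an absolute one in total variation. Dolgopyat and Hafouta \cite{DH} give local expansions for uniformly bounded integer steps. Hough \cite{Ho} and Hermon, Huang and Salez \cite{HHS} compare walks on Abelian groups with Brownian motion on a torus whose dimension is the number of generators. Kurauskas \cite{Ku} combines \cite{NgV} with Gaussian approximation to obtain an asymptotically sharp concentration inequality in $\Z$. In Theorem \ref{thm:main} the supports are unrestricted, the dimension is controlled by the discrepancy, and the error is relative to the discrepancy.
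\end{remark}

\begin{remark}
Several ingredients are borrowed. Level sets and dual sets are used as in \cite{H,NgV,KNP}, and the proof of Theorem \ref{thm:prog} is a refinement of that argument. Lifting a Bohr set of slow growth to a lattice follows Ruzsa and Sanders; see \cite{Sa}. The parallelogram step in Lemma \ref{lemma:period} is standard for Gaussian sums over shifted lattices. The selection in Claim \ref{claim:core} is in the spirit of the outlier removal of Dunagan and Vempala \cite{DV}. The relative error comes from carrying out Lindeberg's replacement argument in an algebra of Fourier multipliers, with the help of Bernstein's inequality.
\end{remark}

\section{Supporting lemmas}\label{section:supporting}

Throughout this section $m$ is sufficiently large and $\log m\le d\le m^{1/7}$. We quote two results. The first is the discrete John theorem of Tao and Vu, and the second is a case of the matrix Chernoff inequality.

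\begin{theorem}[{\cite[Theorem 1.6]{TVjohn}}]\label{thm:john}
For each $r$ there is $K_r\ge1$ such that, for every symmetric convex body $\Omega\subset\R^r$, some proper symmetric progression $P\subset\Z^r$ of rank at most $r$ satisfies $\Omega\cap\Z^r\subset P\subset K_r\Omega$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{Tr}}]\label{thm:chernoff}
Let $M_i$ be finitely many independent positive semidefinite $r\times r$ random matrices of operator norm at most $s$, such that $\sum_i\E M_i$ is the identity. Then the least eigenvalue of $\sum_iM_i$ is at least $1/2$ with probability at least $1-re^{-1/(8s)}$.
\end{theorem}

Our first lemma puts lattice coordinates on a narrow Bohr set.

\begin{lemma}\label{lemma:bohr}
Let $\Gamma\subset\widehat G$ satisfy $|G|\le2e^d|\Gamma|$, and let $H=\Gamma^\perp$. Let $0<\delta\le m^{-1/3}$, and let $D\subset G$ satisfy $\|\chi(a)\|\le\delta$ for all $\chi\in\Gamma$ and $a\in D$. Then there are $r\le20d/\log m$, a homomorphism $\phi:\Z^r\to G/H$, vectors $(v(a))_{a\in D}$ generating $\Z^r$, and vectors $(\theta_\chi)_{\chi\in\Gamma}$ spanning $\R^r$, such that
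$$\phi(v(a))=a+H,\qquad\theta_\chi\cdot v(a)=\langle\chi(a)\rangle.$$
Moreover, with $\Omega(s)=\{x\in\R^r:|\theta_\chi\cdot x|\le s\text{ for all }\chi\in\Gamma\}$, the map $\phi$ is injective on $\Omega(1/3)\cap\Z^r$, and
\begin{equation}\label{eqn:bohr}
|H|\,|\Omega(s)\cap\Z^r|\le\frac{4|G|}{|\Gamma|}\big(6(r+2)s\big)^r\qquad\text{for all }s\ge\delta.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v(a)=(\langle\chi(a)\rangle)_{\chi\in\Gamma}$, $a\in D$, are rational, so they generate a lattice in $\R^\Gamma$. Identify this lattice with $\Z^r$ and its span with $\R^r$. The coordinate indexed by $\chi$ becomes a linear form $x\mapsto\theta_\chi\cdot x$, and these forms separate points. The map $a\mapsto(\chi(a))_{\chi\in\Gamma}$ embeds $G/H$ in $(\R/\Z)^\Gamma$, so reduction modulo $1$ defines $\phi$. It is injective on the vectors whose coordinates all lie in $[-1/3,1/3]$.

If $\|\chi(a)\|\le1/6$ for all $\chi\in\Gamma$, then $|\sum_{\chi\in\Gamma}e(\chi(a))|\ge|\Gamma|/2$. By Parseval's identity there are at most $4|G|/|\Gamma|$ such $a\in G$. Hence
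\begin{equation}\label{eqn:dual}
|H|\,|\Omega(1/6)\cap\Z^r|\le4|G|/|\Gamma|\le8e^d.
\end{equation}

Choose linearly independent $v_1,\dots,v_r$ among the $v(a)$; they lie in $\Omega(\delta)$. Put $k=\lfloor1/(6\delta)\rfloor$ and $r_1=\lceil20d/\log m\rceil$, so that $k/r_1\ge m^{1/6}$. If $r\ge r_1$, the sums of at most $k$ of the vectors $v_1,\dots,v_{r_1}$, with repetition, give $\binom{k+r_1}{r_1}\ge m^{r_1/6}\ge e^{3d}$ points of $\Omega(1/6)$. This contradicts \eqref{eqn:dual}, and the rank bound follows.

The centered parallelepiped spanned by $v_1,\dots,v_r$ lies in $\Omega(r\delta/2)$ and contains a fundamental domain of $\Z^r$. Thus for $s\ge\delta$,
$$|\Omega(s)\cap\Z^r|\le\Vol\,\Omega\big((r+2)s/2\big)=\big(6(r+2)s\big)^r\,\Vol\,\Omega(1/12).$$
Some translate of $\Omega(1/12)$ contains at least $\Vol\,\Omega(1/12)$ lattice points. Subtracting one of them from all of them gives $\Vol\,\Omega(1/12)\le|\Omega(1/6)\cap\Z^r|$. Now \eqref{eqn:bohr} follows from \eqref{eqn:dual}.
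\end{proof}

The next lemma turns a bound on average over characters into a bound for each character of a level set. We write $\E_\chi$ for the uniform average over $\widehat G$. Given weights $\nu:G\to[0,\infty)$ and $t>0$, define
\begin{equation}\label{eqn:w}
\psi(\chi)=\sum_a\nu(a)\|\chi(a)\|^2,\qquad\Theta(t)=\E_\chi e^{-t\psi(\chi)},\qquad w_t(a)=\frac{\E_\chi\|\chi(a)\|^2e^{-t\psi(\chi)}}{\Theta(t)}.
\end{equation}
Note that $w_t(-a)=w_t(a)$ and $w_t(a+b)\le2w_t(a)+2w_t(b)$.

\begin{lemma}\label{lemma:period}
If $w_t(a)\le1/300$ and $\psi(\chi)\le1/t$, then $\|\chi(a)\|<1/4$ and $\|\chi(a)\|^2\le52\,t\,w_t(a)\psi(\chi)$.
\end{lemma}

\begin{proof}
For every $\zeta\in\widehat G$ we have $\psi(\zeta+\chi)+\psi(\zeta-\chi)\le2\psi(\zeta)+2\psi(\chi)$. So $t\psi(\zeta\pm\chi)\le t\psi(\zeta)+1$ for at least one sign. Using $\|\chi(a)\|^2\le2\|\zeta(a)\|^2+2\|(\zeta\pm\chi)(a)\|^2$ with that sign, we get
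$$\|\chi(a)\|^2e^{-t\psi(\zeta)}\le2\|\zeta(a)\|^2e^{-t\psi(\zeta)}+2e\sum_\pm\|(\zeta\pm\chi)(a)\|^2e^{-t\psi(\zeta\pm\chi)}.$$
Averaging over $\zeta$ gives $\|\chi(a)\|^2\le13w_t(a)<1/16$.

Let $k$ be a positive integer with $k^2t\psi(\chi)\le1$. Since $\psi(j\chi)\le j^2\psi(\chi)$, the bound just proved applies to $j\chi$ for $1\le j\le k$. In particular $\|j\chi(a)\|<1/4$ for these $j$, and induction gives $\|k\chi(a)\|=k\|\chi(a)\|$. Therefore $\|\chi(a)\|^2\le13w_t(a)/k^2$. Take $k=\lfloor(t\psi(\chi))^{-1/2}\rfloor$, or let $k\to\infty$ if $\psi(\chi)=0$.
\end{proof}

From now on $\psi$ denotes the function attached to the walk:
$$\psi=\sum_i\psi_i,\qquad\psi_i(\chi)=\E\|\chi(X_i-X_i')\|^2.$$
Let $\mu_i$ be the law of $X_i$. Since $\cos2\pi x\le1-8\|x\|^2$, we have $|\widehat\mu_i|^2\le1-8\psi_i$. Consequently
\begin{equation}\label{eqn:fourier}
|\widehat\mu_i|\le1-4\psi_i,\qquad|\widehat\mu|\le e^{-4\psi},\qquad\rho\le\frac1{|G|}\sum_{\chi\ne0}e^{-4\psi(\chi)}.
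\end{equation}
In particular $\rho\le\Theta(t)\le1$ for $0<t\le1$.

\begin{lemma}\label{lemma:prune}
Suppose that $\rho\ge e^{-d}$. There are a function $\ell:G\to[0,\infty)$ and sets $A_i\subset\supp X_i$, with $A_i$ symmetric whenever $X_i$ is, such that
\begin{equation}\label{eqn:ellsum}
\sum_i\P(X_i\notin A_i)\le\frac m8,\qquad\sum_i\E\,\ell(X_i-X_i')\ll\frac d{\log m},
\end{equation}
and every $a\in\bigcup_i(A_i-A_i)$ satisfies
\begin{equation}\label{eqn:ell}
\ell(a)\ll\frac d{m\log m},\qquad\|\chi(a)\|^2\le\ell(a)\psi(\chi)\quad\text{whenever }\psi(\chi)\le\sqrt m.
\end{equation}
\end{lemma}

\begin{proof}
Put $r_0=d/\log m$. We have $-\frac{d}{dt}\log\Theta(t)=\sum_i\E w_t(X_i-X_i')$, and the integral of this over $[m^{-2/3},m^{-1/2}]$ is at most $d$. So some $t$ in this interval satisfies $t\sum_i\E w_t(X_i-X_i')\le6r_0$. Set
$$\ell=52\,t\,w_t,\qquad A_i=\{a\in\supp X_i:\E\,\ell(a-X_i)\le2500r_0/m\}.$$
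Then $\sum_i\E\,\ell(X_i-X_i')\le312r_0$, and Markov's inequality completes \eqref{eqn:ellsum}. For $a,b\in A_i$,
$$\ell(a-b)\le2\E\,\ell(a-X_i)+2\E\,\ell(b-X_i)\le10^4r_0/m.$$
Hence $w_t(a-b)\ll r_0m^{-1/3}$, which is less than $1/300$ for large $m$. As $1/t\ge\sqrt m$, Lemma \ref{lemma:period} gives \eqref{eqn:ell}.
\end{proof}

Finally, for non-empty $\Gamma\subset\widehat G$, let $\CA(\Gamma)$ be the space of complex functions on $\Gamma$ with the norm
$$\|F\|_\CA=\min\{\|\tau\|_1:\ \tau:G\to\mathbb C,\ \widehat\tau=F\text{ on }\Gamma\}.$$
This is a commutative Banach algebra under pointwise multiplication, in which each function $\chi\mapsto e(\chi(a))$ has norm $1$. We use the following form of Bernstein's inequality.

\begin{lemma}\label{lemma:bernstein}
If $\|\chi(a)\|\le s\le1/4$ for all $\chi\in\Gamma$, then $\chi\mapsto\langle\chi(a)\rangle$ has norm at most $2s$ in $\CA(\Gamma)$.
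\end{lemma}

\begin{proof}
We may assume $s>0$. The function $f(x)=\max\{0,1-\|x\|/s\}$ on $\R/\Z$ has non-negative Fourier coefficients with sum $1$. For $\|x\|\le s$ we have $\langle x\rangle=sf(x-s)-sf(x+s)$. So on $\Gamma$ we can write $\langle\chi(a)\rangle=\sum_{k\in\Z}z_ke(\chi(ka))$ with $\sum_k|z_k|\le2s$.
\end{proof}

\section{Gaussian approximation relative to the discrepancy: proof of Theorem \ref{thm:main}}

The hypotheses give $\log m\le d\le m^{1/7}$ and $e^{-d}\le\rho/m$. Take $\ell$ and $A_i$ from Lemma \ref{lemma:prune}, and set
$$T=3d,\qquad R=\frac m{20000\,d},\qquad\delta=\sqrt{T/R}\ll\frac d{\sqrt m}.$$
For large $m$ we have $T\le\sqrt m\le R$ and $\delta\le m^{-1/3}$. By the \emph{symmetric case} we mean the case in which all the $X_i$ are symmetric.

\emph{Choice of the sets $B_i$.} Lemma \ref{lemma:prune} says that the steps inside the $A_i$ are short compared with the whole walk. We also need the steps that we replace to be short compared with their own sum. For a family $B=(B_i)$ of subsets of $G$, put
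$$q_i=\P(X_i\in B_i),\qquad\psi_B(\chi)=\sum_i\E\big[\|\chi(X_i-X_i')\|^2\,1_{X_i,X_i'\in B_i}\big]\le\psi(\chi).$$

\begin{claim}\label{claim:core}
There are sets $B_i\subset A_i$, symmetric in the symmetric case, such that $\sum_i(1-q_i)\le m$, each non-empty $B_i$ has $q_i>3/4$, and every $a\in D:=\bigcup_i(B_i-B_i)$ satisfies
\begin{equation}\label{eqn:core}
\|\chi(a)\|<1/4\quad\text{and}\quad\|\chi(a)\|^2\le\psi_B(\chi)/R\qquad\text{whenever }\psi_B(\chi)\le R.
\end{equation}
\end{claim}

\begin{proof}
Let $\kappa=8d/m$. Among all families $B_i\subset A_i$, required to be symmetric in the symmetric case, choose one maximizing
$$\Phi(B)=\log\E_\chi e^{-\psi_B(\chi)/R}-\kappa\sum_i\min\{1-q_i,1/4\}.$$
Emptying a set with $q_i\le3/4$ does not decrease $\Phi$, so we may assume that all such sets are empty. The family $(A_i)$ has $\Phi\ge-d-\kappa m/8=-2d$, and the first term of $\Phi$ is never positive. Hence $\sum_i\min\{1-q_i,1/4\}\le m/4$, which gives $\sum_i(1-q_i)\le m$.

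Let $w$ be the function in \eqref{eqn:w} formed from $\psi_B$ with $t=1/R$, and let $Y_i$ be $X_i$ conditioned on $B_i$. Fix $a\in B_i$. Put $O=\{a,-a\}$ in the symmetric case and $O=\{a\}$ otherwise. Deleting $O$ from $B_i$ lowers $\psi_B(\chi)$ by at least
$$\E\big[\|\chi(X_i-X_i')\|^2\,1_{X_i\in O,\,X_i'\in B_i}\big].$$
By Jensen's inequality, the first term of $\Phi$ then rises by at least
$$\frac1R\,\E\big[w(X_i-X_i')1_{X_i\in O,\,X_i'\in B_i}\big]=\frac{q_i}R\,\P(X_i\in O)\,\E w(a-Y_i).$$
In the symmetric case we used $\E w(-a-Y_i)=\E w(a-Y_i)$. The subtracted term rises by at most $\kappa\P(X_i\in O)$. Since $\P(X_i\in O)>0$, maximality gives $\E w(a-Y_i)\le\frac43\kappa R$. For $a,b\in B_i$ we conclude that $w(a-b)\le\frac{16}3\kappa R\le1/300$, and Lemma \ref{lemma:period} gives \eqref{eqn:core}.
\end{proof}

\emph{Level sets and the chart.} Define
$$\Gamma=\{\chi:\psi(\chi)\le T\}\ \subset\ \Gamma_B=\{\chi:\psi_B(\chi)\le T\}.$$
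By \eqref{eqn:fourier}, $\rho\le(|\Gamma|-1)/|G|+e^{-4T}$, so $|\Gamma_B|\ge1+\rho|G|/2$. In particular $H:=\Gamma_B^\perp\ne G$, and $|G|/|\Gamma_B|\le2\min\{|G|,\rho^{-1}\}$. By \eqref{eqn:core}, Lemma \ref{lemma:bohr} applies to $\Gamma_B$, $D$ and $\delta$. With $\Omega=\Omega(\delta)$ it gives a chart of rank $r\le20d/\log m$ and defect at most $m$. Since
\begin{equation}\label{eqn:rdelta}
(r+2)\delta\ll L/\sqrt m=o(1),
\end{equation}
the size bound \eqref{eqn:size} follows from \eqref{eqn:bohr}. It remains to compare $\mu$ with the Gaussian model $\gamma$.

\emph{Non-degeneracy of the covariance.} Let $I=\{i:B_i\ne\emptyset\}$ and $Q=\E\Sigma_J=\sum_{i\in I}q_i\Sigma_i$. Say that $\theta\in\R^r$ \emph{represents} $\chi\in H^\perp$ if $\chi(\phi(x))=\theta\cdot x$ modulo $1$ for all $x\in\Z^r$. The representatives of $\chi$ form a coset of $\Z^r$, and $\theta_\chi$ represents $\chi$ when $\chi\in\Gamma_B$. As $v(Y_i-Y_i')=V_i-V_i'$, any representative $\theta$ of $\chi$ satisfies
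\begin{equation}\label{eqn:psiQ}
\psi_B(\chi)=\sum_{i\in I}q_i^2\,\E\|\chi(Y_i-Y_i')\|^2\le2\sum_{i\in I}q_i^2\,\Sigma_i[\theta]\le2Q[\theta].
\end{equation}
For $\chi\in\Gamma_B$ and $\theta=\theta_\chi$, the first inequality is an equality term by term. Since $q_i>3/4$, it follows that
\begin{equation}\label{eqn:short}
Q[\theta_\chi]\le T\quad\text{and}\quad\Sigma_i[\theta_\chi]\le\psi_i(\chi)\qquad(\chi\in\Gamma_B,\ i\in I).
\end{equation}

\begin{claim}\label{claim:Q}
If $r\ge1$, then $Q[\theta]\ge R|\theta|_D^2$ for all $\theta\in\R^r$, where $|\theta|_D=\max_{a\in D}|\theta\cdot v(a)|$.
\end{claim}

\begin{proof}
Otherwise, after scaling, some $\theta$ has $|\theta|_D=1/3$ and $Q[\theta]<R/9$. Choose a basis $\theta_{\chi_1},\dots,\theta_{\chi_r}$ of $\R^r$ with $\chi_j\in\Gamma_B$, and round the coordinates of $\theta$ in this basis to integers $k_j$. The resulting vector $\theta^*$ represents $\chi=\sum_jk_j\chi_j$. We have
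$$|\theta-\theta^*|_D\le r\delta,\qquad Q[\theta-\theta^*]^{1/2}\le r\sqrt T=r\delta\sqrt R.$$
By \eqref{eqn:rdelta}, $1/4<|\theta^*|_D<1/2$ and $Q[\theta^*]\le R/2$. The first statement gives $a\in D$ with $\|\chi(a)\|>1/4$. The second gives $\psi_B(\chi)\le R$ by \eqref{eqn:psiQ}. This contradicts \eqref{eqn:core}.
\end{proof}

Suppose that $r\ge1$. The $v(a)$ generate $\Z^r$, so $Q$ is positive definite and $Q[k]\ge R$ for all non-zero $k\in\Z^r$. Also $\Sigma_i[\theta]\le\frac12|\theta|_D^2\le Q[\theta]/(2R)$. Apply Theorem \ref{thm:chernoff} to the matrices $1_{i\in J}Q^{-1/2}\Sigma_iQ^{-1/2}$. It shows that the event
\begin{equation}\label{eqn:good}
\Sigma_J[\theta]\ge Q[\theta]/2\quad\text{for all }\theta\in\R^r
\end{equation}
fails with probability at most $re^{-R/4}\le e^{-T}$.

\emph{The Fourier transform of the model.} Put
$$g_i(\theta)=e(\theta\cdot b_i)\exp(-2\pi^2\Sigma_i[\theta]),\qquad g_J=\prod_{i\in J}g_i.$$
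On the event \eqref{eqn:good} we have $|g_J(\theta)|\le e^{-\pi^2Q[\theta]}$, and Poisson summation gives
\begin{equation}\label{eqn:poisson}
\E\big(e(\theta\cdot W)\mid X_1,\dots,X_n\big)=\frac{\sum_{k\in\Z^r}g_J(\theta+k)}{\sum_{k\in\Z^r}g_J(k)}.
\end{equation}
The points of a coset of $\Z^r$ are $\sqrt R$-separated in the norm $Q[\cdot]^{1/2}$. So at most one of them has $Q<R/4$. By comparing volumes, for $s\ge R/4$ at most $(1+2\sqrt{s/R})^r\le e^s$ of them have $Q\le s$; here we used $r\le R/4$. Thus the points with $Q\ge R/4$ contribute at most
$$\sum_{j\ge0}e^{R/4+j+1}e^{-\pi^2(R/4+j)}\ll e^{-R}$$
to either sum in \eqref{eqn:poisson}.

Let $\chi\in H^\perp$, and let $\theta$ be a representative that minimizes $Q$. If $\chi\in\Gamma_B$, then $\theta=\theta_\chi$ by \eqref{eqn:short}. We have shown that on the event \eqref{eqn:good} the expression \eqref{eqn:poisson} equals $g_J(\theta)+O(e^{-R})$. This is trivially true when $r=0$ as well. Since $|g_J|\le1$ always,
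\begin{equation}\label{eqn:gammahat}
\widehat\gamma(\chi)=\E\prod_{i\notin J}e(\chi(X_i))\prod_{i\in J}e(\chi(c_i))g_i(\theta)+O(e^{-T})=\prod_{i=1}^nF_i(\chi)+O(e^{-T}).
\end{equation}
The last step uses independence, with $F_i=\widehat\mu_i$ for $i\notin I$ and
\begin{equation}\label{eqn:Fi}
F_i(\chi)=\widehat\mu_i(\chi)+q_i\,e(\chi(c_i))\,e(\theta\cdot b_i)\Big(\exp\big(-\tfrac12\E U_i^2\big)-\E\exp\big(\sqrt{-1}\,U_i\big)\Big)
\end{equation}
for $i\in I$, where $U_i=2\pi\theta\cdot(V_i-b_i)$.

\emph{High frequencies.} We claim that
\begin{equation}\label{eqn:high}
|\widehat\mu(\chi)|+|\widehat\gamma(\chi)|\ll e^{-T}\qquad\text{for all }\chi\notin\Gamma.
\end{equation}
For $\widehat\mu$ this follows from \eqref{eqn:fourier}. For $\widehat\gamma$ there are three cases.

If $\chi\notin H^\perp$, then $\widehat\gamma(\chi)=0$, because $\gamma$ is $H$-invariant.

If $\chi\in H^\perp\setminus\Gamma_B$, then $Q[\theta]>T/2$ by \eqref{eqn:psiQ}. So $|g_J(\theta)|\le e^{-T}$ on the event \eqref{eqn:good}, and we use the first equality in \eqref{eqn:gammahat}.

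If $\chi\in\Gamma_B\setminus\Gamma$, then $\E U_i=0$ and $|U_i|\le2\pi\delta$ for $i\in I$. Taylor expansion in \eqref{eqn:Fi}, followed by \eqref{eqn:short}, gives
$$|F_i(\chi)-\widehat\mu_i(\chi)|\ll\E|U_i|^3\ll\delta\,\Sigma_i[\theta_\chi]\le\delta\,\psi_i(\chi).$$
With \eqref{eqn:fourier} this yields $|F_i(\chi)|\le1-3\psi_i(\chi)$ for all $i$. Hence $\prod_i|F_i(\chi)|\le e^{-3T}$, which completes the proof of \eqref{eqn:high}.

\emph{Low frequencies.} The Fourier series of $\mu-u$ may have cancellation, so bounds on individual coefficients would not give an error relative to $\rho$. We estimate in $\CA(\Gamma)$ instead. By \eqref{eqn:ell} and Lemma \ref{lemma:bernstein}, for each $a\in D$ the function $\chi\mapsto\theta_\chi\cdot v(a)=\langle\chi(a)\rangle$ satisfies
\begin{equation}\label{eqn:linear}
\|\theta_\chi\cdot v(a)\|_\CA\le2\sqrt{T\ell(a)}\ll\sigma,\qquad\text{where }\sigma:=\sqrt{L/m}.
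\end{equation}
For $i\in I$, regard
$$U_i=2\pi\,\E\big(\theta_\chi\cdot v(Y_i-Y_i')\mid Y_i\big)$$
as a random element of $\CA(\Gamma)$. From \eqref{eqn:linear}, \eqref{eqn:ellsum} and $q_i>3/4$ we obtain
\begin{equation}\label{eqn:U}
\|U_i\|_\CA\ll\sigma,\qquad\sum_{i\in I}\E\|U_i\|_\CA^2\ll T\sum_i\E\,\ell(X_i-X_i')\ll L.
\end{equation}
Similarly $\|\theta_\chi\cdot b_i\|_\CA\ll\sigma$, and so $\|e(\theta_\chi\cdot b_i)\|_\CA\le2$. Expand both exponentials in the bracket in \eqref{eqn:Fi} as power series in $\CA(\Gamma)$. The terms of degree at most two cancel, leaving
\begin{equation}\label{eqn:taylor}
\|F_i-\widehat\mu_i\|_\CA\ll\|\E U_i^3\|_\CA+\E\|U_i\|_\CA^4.
\end{equation}
In the symmetric case $Y_i$ is symmetric and $U_i$ is an odd function of $Y_i$, so $\E U_i^3=0$. Put $\eta_0=\sigma^2L=L^2/m$ in the symmetric case, and $\eta_0=\sigma L=L^{3/2}/\sqrt m$ otherwise. Then $1/m\le\eta_0\le m^{-1/14}$, and \eqref{eqn:U} and \eqref{eqn:taylor} give
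$$\sum_{i\in I}\|F_i-\widehat\mu_i\|_\CA\ll\eta_0.$$

Next we invert $\widehat\mu_i$ for $i\in I$. The function $e(\chi(a-c_i))-1$ has norm $O(\sigma)$ for $a\in B_i$, by \eqref{eqn:linear}, and norm at most $2$ for any $a$. Therefore
$$\|e(-\chi(c_i))\widehat\mu_i-1\|_\CA\le2(1-q_i)+O(\sigma)\le2/3.$$
By the Neumann series, $\widehat\mu_i$ has an inverse in $\CA(\Gamma)$ of norm at most $3$. So on $\Gamma$ we can write $F_i=(1+h_i)\widehat\mu_i$, with $\sum_{i\in I}\|h_i\|_\CA\ll\eta_0$. Multiplying,
\begin{equation}\label{eqn:low}
\prod_{i=1}^nF_i=(1+h)\widehat\mu\ \text{ on }\Gamma,\qquad\|h\|_\CA\le\prod_{i\in I}(1+\|h_i\|_\CA)-1\ll\eta_0.
\end{equation}

\emph{Conclusion.} Choose $\tau:G\to\mathbb C$ with $\widehat\tau=h$ on $\Gamma$ and $\|\tau\|_1\ll\eta_0$. As $F_i(0)=1$ for every $i$, we have $\widehat\tau(0)=0$, that is, $\tau*u=0$. By \eqref{eqn:gammahat} and \eqref{eqn:low} on $\Gamma$, and by \eqref{eqn:high} off $\Gamma$, every Fourier coefficient of $\gamma-\mu-\tau*\mu$ is $O(e^{-T})$. Fourier inversion gives
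$$\gamma-\mu=\tau*(\mu-u)+O(e^{-3d})$$
uniformly on $G$. By Young's inequality,
$$\|\gamma-\mu\|_p\ll\eta_0\|\mu-u\|_p+|G|^{1/p}e^{-3d}.$$
If $p=\infty$ or $d\ge\log|G|$, the last term is at most $e^{-d}\le\rho/m\le\eta_0\|\mu-u\|_p$. This proves Theorem \ref{thm:main}. \hfill\qed

\section{Coset-progressions below the uniform density: proof of Theorem \ref{thm:prog}}

Put $d=(C+1)\log m$ and $\Delta=\rho|G|$. Take the sets $A_i$ from Lemma \ref{lemma:prune} and let $D=\bigcup_i(A_i-A_i)$. Then $\sum_i\P(X_i-X_i'\notin D)\le m/4$, so it is enough to cover $D$.

\emph{A non-trivial level set.} Let $\Gamma_j=\{\chi:\psi(\chi)\le j\}$. By \eqref{eqn:fourier},
$$\Delta\le\sum_{j\ge1}e^{-4(j-1)}(|\Gamma_j|-1).$$
Since $\sum_{j\ge1}e^{-3j}<1$, some integer $j\ge1$ has $|\Gamma_j|\ge1+e^{j-4}\Delta$. For this $j$ we have
$$j\le4+\log(1/\rho)\le d,\qquad|G|/|\Gamma_j|\le e^3/\rho\le e^d,\qquad H:=\Gamma_j^\perp\ne G.$$

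\emph{The progression.} By \eqref{eqn:ell}, Lemma \ref{lemma:bohr} applies to $\Gamma_j$ and $D$ with some $\delta=O_C(\sqrt{j/m})$, and gives $r=O_C(1)$. Theorem \ref{thm:john} provides a proper symmetric progression $P_0\subset\Z^r$ with
$$\Omega(\delta)\cap\Z^r\subset P_0\subset\Omega(K_r\delta)\subset\Omega(1/3).$$
Its rank is exactly $r$, because it spans $\R^r$. Lift to $G$ the images under $\phi$ of its generators. As $\phi$ is injective on $P_0$, this gives a proper symmetric coset-progression $H+P\supset D$ of rank $r$. By \eqref{eqn:bohr},
$$|H+P|\ll_C\frac{|G|}{1+e^{j-4}\Delta}\Big(\frac jm\Big)^{r/2}.$$
If $\Delta\ge1$, then \eqref{eqn:prog} follows from $j^{r/2}e^{-j}\ll_C1$. If $\Delta<1$ and $j\le2\Lambda$, it is immediate. If $\Delta<1$ and $j>2\Lambda$, it follows from $e^j\Delta\ge e^{j/2}$. Finally $H+P\ne G$: for $r=0$ because $H\ne G$, and for $r\ge1$ by \eqref{eqn:prog}, since $\Lambda\ll_C\log m$. \hfill\qed

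\begin{example}\label{ex:log}
Let $G=\Z/q\Z$ with $q$ prime, $\alpha=1/2$ and $n=100m$. Let $N$ divide $m$, let $A$ contain each of $1,\dots,N$ equally often, and suppose that $\lambda:=mN^2/q^2$ lies in $[1,\log m]$. The first non-trivial Fourier coefficient gives
$$q\rho\ge\prod_i\cos^2(\pi a_i/q)\ge e^{-O(\lambda)}.$$
So $\rho\ge m^{-O(1)}$ and $\Lambda\ll\lambda$. A progression as in Theorem \ref{thm:prog} has $H=\{0\}$ and misses at most $2m$ of the $a_i$. It therefore has rank at least $1$ and size at least $N/2=\frac12q\sqrt{\lambda/m}$. Hence \eqref{eqn:prog} is attained up to a constant, and it would be false for large $\lambda$ without the factor $\Lambda$.
\end{example}

\section{Proof of the corollaries and of Proposition \ref{prop:sharp}}

\begin{proof}[Proof of Corollary \ref{cor:LO}]
Apply the symmetric case of Theorem \ref{thm:main} with $m=\alpha n'$ and $d=(C+1)\log n$. Then $r=O_{C,\eps}(1)$ and $L\ll_{C,\eps}\log n$. For the given values of $\alpha$, a symmetric subset of $\supp X_i$ of probability more than $3/4$ is either the whole support or $\{0\}$. Let $E$ be the set of $i$ with $B_i\ne\supp X_i$. Each $i\in E$ contributes at least $\alpha$ to the defect, so $|E|\le n'$.

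If $B_i=\{0\}$, then $c_i$, $b_i$ and $\Sigma_i$ vanish. So the model keeps $X_i$ for every $i\in E$, and $b_J$ and $\Sigma_J$ are deterministic. It has the stated form with $c=\sum_{i\notin E}c_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cycle}]
Put $\vartheta(x)=\sum_{k\ne0}e^{-xk^2}$ and $\lambda=\pi^2N/(2|G|^2)\ll N^{0.08}$. We may assume $\rho\ge\vartheta(\lambda)/|G|$. If $\lambda\le1$, this gives $\rho\gg N^{-1/2}$. If $\lambda>1$, then $|G|\ll\sqrt N$ and $\rho\ge e^{-\lambda}/|G|$. In both cases $\min\{|G|,\rho^{-1}\}\ll\sqrt N$, and Theorem \ref{thm:main} applies with $m=N^{7/8}$ and $d=N^{1/12}$.

The size of the chart is at least $1$, and it is $O(N^{1/2-13r/48})$ by \eqref{eqn:size}. So $r\le1$. Each $B_i$ is empty or the whole support, and at most $m<N$ of them are empty. The preimage of $\phi(\Z^r)$ in $G$ is thus a subgroup missing fewer than $N$ of the $a_i$, so $\phi$ is onto. Since $H\ne G$, we get $r=1$, and $G/H$ is cyclic of some order $q\le|G|$.

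At least $N-m$ indices with $B_i\ne\emptyset$ have $v(a_i)\ne0$. Hence the deterministic number $\Sigma_J$ is at least $(N-m)/4$. The characters in $H^\perp$ are represented by the multiples of $1/q$, so Fourier inversion and Poisson summation give
$$\|\gamma-u\|_\infty\le\frac{1+o(1)}{|G|}\,\vartheta\Big(\frac{2\pi^2\Sigma_J}{q^2}\Big)\le\frac{1+o(1)}{|G|}\,\vartheta\big((1-m/N)\lambda\big).$$
We have $-x\vartheta'(x)\ll(1+x)\vartheta(x)$ for $x>0$, and $(1+\lambda)m/N=o(1)$. So the right side is $(1+o(1))\vartheta(\lambda)/|G|$, and the upper bound follows from \eqref{eqn:main}.

For sharpness, take $N/2$ copies of each of $1$ and $-1$ in $G=\Z/q\Z$. Then
$$\rho\ge\mu(0)-\frac1q=\frac1q\sum_{k\in G\setminus\{0\}}\cos^N(\pi k/q),$$
and all terms are non-negative. The integers $k\neq0$ with $\lambda k^2\le N^{1/4}$ satisfy $|k|<q/2$ and $\cos^N(\pi k/q)=(1+o(1))e^{-\lambda k^2}$ uniformly. They account for a proportion $1-o(1)$ of $\vartheta(\lambda)$.
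\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $G=\Z/q\Z$ with $q$ prime and $q^2\asymp m/\log m$. Take $n=2m$ and $X_i=c+y_ia$, where the $y_i$ are independent $\{0,1\}$-valued variables of mean $s$. For the first walk let $(c,a,s)=(0,1,1/3)$ and $j=3$. For the symmetric walk let $(c,a,s)=(-1,2,1/2)$ and $j=4$. In each case $j$ is the least order above two at which $y_i$ has a non-zero cumulant.

Let $\chi$ be the character with $\chi(a)=1/q$. Then
$$|\widehat\mu(k\chi)|=\big(1-4s(1-s)\sin^2(\pi k/q)\big)^m.$$
For $2\le|k|<q/2$ we have $\sin^2(\pi k/q)-\sin^2(\pi/q)\ge k^2/q^2$, and hence $|\widehat\mu(k\chi)|\le|\widehat\mu(\chi)|e^{-mk^2/(2q^2)}$. It follows that $\rho\asymp|\widehat\mu(\chi)|/q\ge m^{-O(1)}$.

Consider a chart with $H\ne G$ and defect at most $m$. Then $H=\{0\}$, each $B_i$ is empty or the whole support, and the number $N$ of non-empty $B_i$ lies in $[m,2m]$. The non-zero vector $v(a)$ generates $\Z^r$, so $r=1$ and $v(a)=\pm1$. The model therefore replaces a sum of $N$ of the $y_i$ by the discrete Gaussian with parameters $(Ns,Ns(1-s))$. Poisson summation and the cumulant expansion give
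$$\frac{\widehat\gamma(\chi)}{\widehat\mu(\chi)}=\big(1+O(e^{-m})\big)\exp\big(Nq^{-j}(z+O(1/q))\big),$$
where $z\ne0$ is a complex constant. As $Nq^{-j}=o(1)$,
$$\|\mu-\gamma\|_\infty\ge\frac{|\widehat\mu(\chi)-\widehat\gamma(\chi)|}q\gg mq^{-j}\rho\asymp\frac{(\log m)^{j/2}}{m^{j/2-1}}\,\rho.\qedhere$$
\end{proof}

\end{document}
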